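# CONTAMINATION THRESHOLDS OF PROJECTION-PURSUIT INDEPENDENCE TESTS AND A CUBE-ROOT BARRIER

Claude

*Autonomous unpublished manuscript*

*Abstract:* A sample is drawn from a fixed dependent law $F$, except that a fraction $\epsilon=1-\delta$ comes from an arbitrary product law. Xu and Zhu (2022) compared three projection-pursuit permutation tests in this model at $\epsilon\asymp n^{-1/2}$. We find the order of contamination at which each test fails. Suppose that both vectors are multivariate and that $F$ has a positive density, finite second moments and dependence of rank at least two. Every nonsingular dependent normal law qualifies. For $\epsilon$ bounded away from one, the distance correlation test is uniformly consistent if and only if $n\epsilon\to0$. The projection correlation and multivariate Blum-Kiefer-Rosenblatt tests survive even when almost the whole sample is contaminated. Their worst-case power tends to one if $n\delta^3\to\infty$, and is asymptotically at most the nominal level if $n\delta^3\to0$. The latter bound holds for every bounded, location-scale invariant U-statistic of fixed order that estimates a nonnegative measure vanishing under independence and has a nonzero second-order projection at a reference null law. By contrast, a test that maximizes over projections needs only $n\delta^2\to\infty$, which is optimal when $F$ has finite mean square contingency.

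*Key words and phrases:* contamination; degenerate U-statistic; independence test; lower bound; permutation test; projection correlation

## 1. INTRODUCTION

In many studies only part of the sample carries the association of interest. A relation between two groups of genes may be active in a single cell type. Wrongly linked records produce unrelated pairs, and faulty instruments report noise on a scale of their own. Let $\mathbf x\in\mathbb R^p$ and $\mathbf y\in\mathbb R^q$, and suppose that we test the independence of $\mathbf x$ and $\mathbf y$ using $n$ independent observations from

$$G=\delta F+\epsilon H,\qquad H=H_{\mathbf x}\otimes H_{\mathbf y},\qquad \epsilon=1-\delta\in(0,1).\tag{1.1}$$

The dependent law $F$ is fixed, whereas $\delta$ and $H$ may change with $n$. We judge a test $\Phi$ by its worst-case power

$$\Pi_n(\Phi)=\inf_H \mathrm{pr}_G(\Phi=1),$$

where the infimum runs over all product laws. The null hypothesis is independence under the law of the observations, and the significance level $\alpha\in(0,1)$ is fixed.

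Model (1.1) was used by Xu and Zhu (2022) to compare distance correlation (Székely et al., 2007), projection correlation (Zhu et al., 2017) and the multivariate Blum-Kiefer-Rosenblatt (BKR) correlation (Kim et al., 2020). The last two extend the coefficients of Hoeffding (1948) and Blum et al. (1961) by averaging over projections. For $\epsilon=cn^{-1/2}$, Xu and Zhu showed that the worst-case power of these two tests tends to one, and that the distance correlation test can be made powerless.

Several related models have been studied. Kim et al. (2020) proved an analogous result for two samples that share a fixed fraction of contamination. There the contamination cancels from the difference of the two laws. In (1.1) it creates dependence of its own, which may offset that of $F$. Leyder et al. (2024) showed that one outlier can make the sample distance covariance arbitrarily large. Schrab and Kim (2025) allowed adversarial corruption, in which case the required separation grows with the corrupted fraction. Arias-Castro et al. (2020) studied the detection of a small correlated component in a bivariate normal mixture with common marginals. Lopez et al. (2026) tested independence within one component of a mixture when the other component is known.

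In this paper we determine how far the robustness theorem of Xu and Zhu can be improved. The table summarizes the answer for a nonsingular dependent normal law $F$ with $q>1$. The general assumptions are given in Theorems 1–4.

| Test | $\Pi_n\to1$ if | $\limsup\Pi_n\le\alpha$ if |
|---|---|---|
| distance correlation | $n\epsilon\to0$ | $n\epsilon\to\infty$ and $n\delta\to\infty$ |
| projection correlation, multivariate BKR | $n\delta^3\to\infty$ | $n\delta^3\to0$ |
| best level-$\alpha$ test | $n\delta^2\to\infty$ | $n\delta^2\to0$ |

Thus the two robust tests need only somewhat more than $n^{2/3}$ clean observations, whereas the earlier guarantee required all but $O(n^{1/2})$ to be clean. Our main lower bound shows that $n^{2/3}$ is a barrier for a whole class of invariant U-statistics, whatever their weights or order. The two tests are rate optimal within this class, and the class is polynomially suboptimal among all tests. To our knowledge, neither the threshold nor the barrier has been established before.

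## 2. SOME PRELIMINARIES

### 2.1 The Dependence Measures

For a law $P$ of $\mathbf w=(\mathbf x,\mathbf y)$, put $D_P=P-P_{\mathbf x}\otimes P_{\mathbf y}$. For unit vectors $\mathbf u$ and $\mathbf v$, define

$$\Delta_P(\mathbf u,s,\mathbf v,t)=D_P(\mathbf u^{\rm T}\mathbf x\le s,\ \mathbf v^{\rm T}\mathbf y\le t).$$

Let $\omega^P$ be the law of $(\mathbf u,\mathbf u^{\rm T}\mathbf x,\mathbf v,\mathbf v^{\rm T}\mathbf y)$ when $\mathbf u$, $\mathbf v$ and $\mathbf w\sim P$ are independent and the directions are uniform. Let $\omega^P_{\mathbf x}$ and $\omega^P_{\mathbf y}$ be the laws of its first and second pairs. Omitting the factor $4\pi^2$ in the normalization of Xu and Zhu (2022), we write

$$\mathrm{PC}(P)=\int\Delta_P^2\,d\omega^P,\qquad \mathrm{mBKR}(P)=\int\Delta_P^2\,d(\omega^P_{\mathbf x}\otimes\omega^P_{\mathbf y}).$$

For a symmetric Borel kernel $h$ of order $m\ge2$, not depending on $n$, let $U_n(h)$ be its U-statistic and $\theta(P)=\int h\,dP^m$. With $\iota_{\mathbf w}$ the point mass at $\mathbf w$, the Hoeffding projections of $h$ are

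$$h^P_k(\mathbf w_1,\ldots,\mathbf w_k)=\int h\,d\{(\iota_{\mathbf w_1}-P)\otimes\cdots\otimes(\iota_{\mathbf w_k}-P)\otimes P^{m-k}\}.$$

We use the following conditions.

- **(C1)** The kernel $h$ is bounded, $\theta(P)\ge0$ for every law $P$, and $\theta(P)=0$ for every product law.
- **(C2)** The kernel is unchanged when every $\mathbf x_i$ is replaced by $\mathbf a+r\mathbf x_i$, for any $\mathbf a\in\mathbb R^p$ and $r>0$.
- **(C3)** For $P_0=N(\mathbf 0,\mathbf I_p)\otimes F_{\mathbf y}$, the projection $h_2^{P_0}$ is nonzero in $L^2(P_0^2)$.

Given (C1), Condition (C3) says that $nU_n(h)$ has a nondegenerate limit under $P_0$.

Put $I_i=I(\mathbf u^{\rm T}\mathbf x_i\le\mathbf u^{\rm T}\mathbf x_5)$ and $J_i=I(\mathbf v^{\rm T}\mathbf y_i\le\mathbf v^{\rm T}\mathbf y_6)$. The kernel of mBKR is the symmetrization of

$$E_{\mathbf u,\mathbf v}\{(I_1-I_2)(J_1-J_2)(I_3-I_4)(J_3-J_4)\}/4.$$

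Replacing $\mathbf y_6$ by $\mathbf y_5$ gives the kernel of PC. Both satisfy (C1) and (C2), and we verify (C3) in Section S5 for nondegenerate $F_{\mathbf y}$. Conditions (C1) and (C2) also hold for the unweighted ball covariance (Pan et al., 2020) and the coordinatewise multivariate Hoeffding coefficients (Weihs et al., 2018).

The distance covariance statistic has an unbounded kernel. It is the average, over distinct $i,j,k,l$, of $b(\mathbf x_i,\mathbf x_j,\mathbf x_k,\mathbf x_l)b(\mathbf y_i,\mathbf y_j,\mathbf y_k,\mathbf y_l)/4$, where

$$b(\mathbf z_1,\mathbf z_2,\mathbf z_3,\mathbf z_4)=\|\mathbf z_1-\mathbf z_2\|+\|\mathbf z_3-\mathbf z_4\|-\|\mathbf z_1-\mathbf z_3\|-\|\mathbf z_2-\mathbf z_4\|.$$

### 2.2 The Permutation Tests

For a statistic $T$ and a uniform random permutation $\pi$, let $T^\pi$ be the statistic computed from $\mathbf w_i^\pi=(\mathbf x_i,\mathbf y_{\pi(i)})$, $i=1,\ldots,n$. Define

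$$c_{\alpha,n}=\inf\{t:\mathrm{pr}(T^\pi\le t\mid\text{data})\ge1-\alpha\}.$$

The test rejects if $T>c_{\alpha,n}$ and accepts if $T<c_{\alpha,n}$. Accepting at equality guarantees level $\alpha$, while Xu and Zhu reject at equality. Our results hold under either convention. We denote the three tests by $\Phi^{DC}$, $\Phi^{PC}$ and $\Phi^{mBKR}$.

### 2.3 The Rank of Dependence

Expanding (1.1) gives

$$D_G=\delta\{D_F+\epsilon\,(F_{\mathbf x}-H_{\mathbf x})\otimes(F_{\mathbf y}-H_{\mathbf y})\}.\tag{2.1}$$

This is the law of total covariance; see also Lopez et al. (2026, Lemma 2.1). Apart from the factor $\delta$, the contamination adds only a single product term.

We say that $F$ has *rank at least two* if $D_F$ is not a product of two finite signed measures. It suffices that some matrix $[\mathrm{cov}\{f_i(\mathbf x),g_j(\mathbf y)\}]_{i,j=1,2}$ is nonsingular. Let $\|\cdot\|_F$ be the norm of $L^2(\omega^F_{\mathbf x}\otimes\omega^F_{\mathbf y})$, and define

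$$\kappa=\inf\{\|\Delta_F-f\otimes g\|_F: f\in L^2(\omega^F_{\mathbf x}),\ g\in L^2(\omega^F_{\mathbf y})\}.$$

By (2.1), every $H$ satisfies

$$\|\Delta_G\|_F\ge\delta\kappa.\tag{2.2}$$

**Proposition 1.** The law $F$ has rank at least two if and only if $\kappa>0$.

**Example 1.** A dependent normal law has standardized projections $X$ of $\mathbf x$ and $Y$ of $\mathbf y$ with correlation $\rho\ne0$. The covariance matrix between $(X,X^2)$ and $(Y,Y^2)$ is $\mathrm{diag}(\rho,2\rho^2)$, so the rank is at least two.

**Example 2.** Let $dF=\{1+\rho f(\mathbf x)g(\mathbf y)\}dF_{\mathbf x}dF_{\mathbf y}$, where $0<\rho<1$ and $f,g$ are nonzero, centered and bounded by one. For $\epsilon\ge\rho$, take $dH_{\mathbf x}=(1+f)dF_{\mathbf x}$ and $dH_{\mathbf y}=(1-\rho g/\epsilon)dF_{\mathbf y}$. Then $D_G=0$, and no level-$\alpha$ test has worst-case power above $\alpha$. The rank assumption below therefore cannot be omitted.

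## 3. ROBUSTNESS STUDY

Theorem 1 extends the range of uniform consistency from $\epsilon\asymp n^{-1/2}$ to every sequence with $n^{1/3}(1-\epsilon)\to\infty$. All proofs are in the Supplementary Material that follows Section 5.

**Theorem 1.** Suppose that $F$ has rank at least two, and let $n\ge6$.

1. For every $\delta$ and $H$ in (1.1),
$$\mathrm{mBKR}(G)\ge\frac{\kappa^4\delta^3}{1024},\qquad\text{and}\qquad \Pi_n(\Phi^{mBKR})\ge1-\frac{C}{n\kappa^4\delta^3},$$
where $C$ depends only on $\alpha$.

2. Suppose also that $\omega^F_{\mathbf x}\otimes\omega^F_{\mathbf y}\ll\omega^F$. Then there is $c_F>0$, depending only on $F$, such that $\mathrm{PC}(G)\ge c_F\delta^3$ for every $\delta$ and $H$, and $\Pi_n(\Phi^{PC})\ge1-C/(nc_F\delta^3)$.

The first assertion requires no moments, density or continuity, and the dimensions enter only through $\kappa$. The extra condition in the second assertion holds if $F$ has a positive density. It also holds if $\mathbf y=\mathbf x$ is standard normal with $p>1$, as in Example 1 of Xu and Zhu (2022), because almost every pair of projections then has a positive density.

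Combining (2.2) with $G\ge\delta F$ bounds mBKR below only by a multiple of $\delta^4$. The proof gains the missing factor by showing that $D_G$ cannot be very negative on a rectangle whose sides have small probability.

The distance correlation test, on the other hand, is damaged by a bounded number of outliers.

**Theorem 2.**

1. If $F$ is dependent, has finite second moments, and $n\epsilon\to0$, then $\Pi_n(\Phi^{DC})\to1$.

2. If $q>1$, $F_{\mathbf y}$ has a density, and $n\ge4$, then, with $N\sim\mathrm{Binomial}(n,\epsilon)$,
$$\Pi_n(\Phi^{DC})\le\alpha+(1-\alpha)\,\mathrm{pr}(N\le1\text{ or }N\ge n-1)+\frac4{n(n-1)}.$$

If $F$ meets both sets of assumptions and $n\delta\to\infty$, the test is therefore uniformly consistent exactly when $n\epsilon\to0$. The proof sends the outliers to infinity, a device used for the energy test by Kim et al. (2020, Theorem 3.1). Taking this limit at fixed $n$ gives the finite-sample bound.

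## 4. MINIMAX OPTIMALITY

One might hope to improve Theorem 1 by changing the weights, replacing half-spaces by balls, or raising the order of the kernel. Our main lower bound rules out every such improvement within (C1)–(C3).

**Theorem 3.** Suppose that $F$ has a Lebesgue density and that $h$ satisfies (C1) and (C2).

1. For every $\delta\in(0,1)$, there is a law $H_\delta=N(\mathbf a_\delta,\sigma_\delta^2\mathbf I_p)\otimes F_{\mathbf y}$ such that
$$\theta\{\delta F+(1-\delta)H_\delta\}\le C\delta^3,$$
where $C$ depends only on $m$ and $\sup|h|$.

2. If (C3) also holds and $n\delta^3\to0$, then the power of the permutation test $\Phi^h$ based on $U_n(h)$ tends to $\alpha$ under $\delta F+(1-\delta)H_\delta$. In particular, $\limsup\Pi_n(\Phi^h)\le\alpha$.

For PC and mBKR the exponent has a simple explanation. Diffuse noise confines the clean observations to a small region of the $\mathbf x$-space. The squared discrepancy there has order $\delta^2$, and the region has weight about $\delta$. The same cube appears in the classical comparison of the Cramér-von Mises and Kolmogorov distances (Choi and Bulgren, 1968). Theorem 3 assumes no integral representation and no smoothness of the kernel. Nonnegativity alone gives the second-order term a Hilbert space representation, and this forces that term to vanish as the clean observations concentrate at a typical location.

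The barrier is not imposed by the testing problem itself. Let $\widehat P$ be the empirical law, and let $\Phi^{KS}$ be the permutation test based on $\sup|\Delta_{\widehat P}|$. Such statistics were studied by Romano (1989) and Beran et al. (2007). Let $\Phi^{HSIC}$ be the permutation test based on the U-statistic for the Hilbert-Schmidt independence criterion (Gretton et al., 2005), with Gaussian kernels of fixed bandwidth one.

**Theorem 4.**

1. If $F$ has rank at least two and $n\delta^2\to\infty$, then $\Pi_n(\Phi^{KS})\to1$ and $\Pi_n(\Phi^{HSIC})\to1$.

2. If the mean square contingency $\chi^2(F\,\|\,F_{\mathbf x}\otimes F_{\mathbf y})$ is finite and $n\delta^2\to0$, then every sequence of level-$\alpha$ tests satisfies $\limsup\Pi_n\le\alpha$.

The test $\Phi^{KS}$ is invariant but does not use a U-statistic. The test $\Phi^{HSIC}$ satisfies (C1) and (C3) but not (C2). Hence neither the U-statistic form nor invariance can be removed from Theorem 3.

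## 5. DISCUSSION

Xu and Zhu (2022) showed that each of the three tests is rate optimal when alternatives are measured by its own coefficient. The contamination model compares them on a common scale. For a nonsingular dependent normal signal and a small clean fraction $\delta$, the two robust tests need a sample of order $\delta^{-3}$ in the worst case. No test satisfying (C1)–(C3) needs a smaller order, although $\delta^{-2}$ is attainable.

We have not determined the limiting worst-case power when $n\delta^3$ tends to a positive constant, or the weakest support condition for projection correlation. The supremum statistic is also expensive to compute in high dimensions, so inexpensive invariant tests with the threshold $n^{-1/2}$ would be of practical interest.

## SUPPLEMENTARY MATERIAL

For a signed measure, $\|\cdot\|$ denotes the total variation norm. We scale every kernel satisfying (C1) so that $|h|\le1$. In Sections S2–S5, constants $C$ depend only on $\alpha$ and the orders of the kernels.

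### S1. Proof of Proposition 1

We first record an injectivity property. Let $\mu\ll F_{\mathbf x}$ be a finite signed measure whose transform $(\mathbf u,s)\mapsto\mu(\mathbf u^{\rm T}\mathbf x\le s)$ vanishes $\omega^F_{\mathbf x}$-almost everywhere. We claim that $\mu=0$.

For almost every $\mathbf u$, the transform vanishes on a set $E$ that has full measure under the law of $\mathbf u^{\rm T}\mathbf x$. Given any $s$, the union of the half-lines $(-\infty,s']$ with $s'\in E$ and $s'\le s$ differs from $(-\infty,s]$ by a null set. Hence the transform vanishes at every $s$. The Fourier transform of $\mu$ thus vanishes on almost every line through the origin, and by continuity everywhere. This proves the claim, which holds for $\mathbf y$ as well.

If $D_F$ is a product, then clearly $\kappa=0$. Conversely, let $\kappa=0$. Hilbert-Schmidt operators of rank at most one form a closed set, so $\Delta_F=f\otimes g$ almost everywhere. By injectivity, there is a nonzero $\mu$ such that $D_F(\cdot\times B)$ is a multiple of $\mu$ for $\omega^F_{\mathbf y}$-almost every half-space $B$. Normalize $\mu$ so that $\mu(A_0)=1$ for some $A_0$. For each Borel set $A$, the measure $D_F(A\times\cdot)-\mu(A)D_F(A_0\times\cdot)$ has zero transform and so vanishes. Thus $D_F=\mu\otimes D_F(A_0\times\cdot)$. $\square$

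### S2. Four Lemmas on U-statistics

For any law $P$, any signed measure $\mu$ of total mass zero, and any data points, we have the algebraic identities

$$\theta(P+\mu)=\theta(P)+\sum_{k=1}^m\binom mk\int h_k^P\,d\mu^k,\tag{S.1}$$

$$U_n(h)=\theta(P)+\sum_{k=1}^m\binom mkU_n(h_k^P).\tag{S.2}$$

Moreover, $|h_k^P|\le2^k$ and $\sup|h_k^P-h_k^Q|\le C\|P-Q\|$. The kernel $h_k^P$ is *$P$-degenerate*: it integrates to zero under $P$ in each argument, for all values of the others.

**Lemma 1.** Assume (C1).

(a) For every $P$, $\int(h_1^P)^2dP\le3^m\theta(P)$.

(b) For every product law $Q$, $h_1^Q$ vanishes identically.

(c) For a product law $Q$, the operator on $L^2(Q)$ with kernel $K=h_2^Q$ is positive semidefinite. Its orthonormal eigenfunctions $e_j$ with eigenvalues $\lambda_j>0$ are bounded, and $E_Q(e_j\mid\mathbf x)=E_Q(e_j\mid\mathbf y)=0$. There is a bounded Borel map $\varphi$ into $\ell^2$ with $K(\mathbf w,\mathbf w')=\langle\varphi(\mathbf w),\varphi(\mathbf w')\rangle$ for $Q^2$-almost every pair.

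*Proof.* (a) Put $\zeta=\int(h_1^P)^2dP\le1$ and $d\mu=-th_1^P\,dP$, with $t=3^{-m}$. Then $P+\mu$ is a law and $\|\mu\|\le t\zeta^{1/2}$. By (C1) and (S.1),

$$0\le\theta(P)-mt\zeta+3^mt^2\zeta=\theta(P)-(m-1)3^{-m}\zeta.$$

(b) By (a), $h_1^Q$ vanishes at every atom of a product law $Q$. Given $(\mathbf x,\mathbf y)$, apply this to $\{(1-t)Q_{\mathbf x}+t\iota_{\mathbf x}\}\otimes\{(1-t)Q_{\mathbf y}+t\iota_{\mathbf y}\}$ and let $t\downarrow0$.

(c) For bounded centered $f$, (S.1) gives

$$\theta\{(1+tf)Q\}=\binom m2t^2\langle f,Kf\rangle+O(|t|^3).$$

Since $K$ annihilates constants, it is positive semidefinite. If $f$ depends on $\mathbf x$ alone or on $\mathbf y$ alone, the left side is zero, so $Kf=0$. This gives the conditional means. Boundedness follows from $e_j=\lambda_j^{-1}Ke_j$.

For each $J$ and each set $A$ with $Q(A)>0$, positivity gives

$$\sum_{j\le J}\lambda_j\Big\{Q(A)^{-1}\int_Ae_j\,dQ\Big\}^2\le Q(A)^{-2}\int_{A\times A}K\,dQ^2\le4.$$

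Martingale convergence along dyadic partitions yields $\sum_j\lambda_je_j^2\le4$ almost everywhere. Take $\varphi=(\lambda_j^{1/2}e_j)_j$ where this bound holds, and $\varphi=0$ elsewhere. $\square$

**Lemma 2.** Let the sample have law $P$, and put $Q=P_{\mathbf x}\otimes P_{\mathbf y}$. Fix a permutation $\pi$ with $f_\pi$ fixed points. For a bounded $Q$-degenerate kernel $g$ of order $k$,

$$E\{U_n^\pi(g)^2\}\le C(1+f_\pi)^{2k}n^{-k}\max Eg^2(\mathbf w^\pi_{i_1},\ldots,\mathbf w^\pi_{i_k}),$$

where the maximum is over distinct indices.

*Proof.* Call $i$ and $j$ neighbors if $j\in\{i,\pi(i),\pi^{-1}(i)\}$. If $i$ is not a fixed point, then $\mathbf w^\pi_i$ has law $Q$ and is independent of the collection of its non-neighbors. Expand the square as a sum over $2k$ index positions. A term has zero mean unless every position holds a fixed point or a neighbor of the index in another position. The positions that do not hold fixed points then form at most $k$ connected clusters, each of which can be filled in $O(n)$ ways. At most $C(1+f_\pi)^{2k}n^k$ terms remain, and the Cauchy-Schwarz inequality bounds each by the stated maximum. $\square$

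The same bound, without the factor involving $f_\pi$, is standard for unpermuted data and $P$-degenerate kernels. For uniform $\pi$, each moment of $f_\pi$ is bounded in $n$.

The next lemma follows the two-moment method of Kim et al. (2022). For PC and mBKR it is a quantitative form of Xu and Zhu (2022, Theorem 4).

**Lemma 3.** Assume (C1), $n\ge m$ and $\theta(P)>0$. Then $\mathrm{pr}_P\{U_n(h)\le c_{\alpha,n}\}\le C/\{n\theta(P)\}$.

*Proof.* Write $T=U_n(h)$ and $\theta=\theta(P)$. By (S.2) and Lemma 1(a), $\mathrm{var}(T)\le C(\theta/n+n^{-2})$. Apply (S.2) to the permuted data, centered at $P_{\mathbf x}\otimes P_{\mathbf y}$. Lemmas 1(b) and 2 give $E(T^\pi)^2\le Cn^{-2}$. For any statistic, Markov's inequality gives

$$\mathrm{pr}(c_{\alpha,n}>t)\le\alpha^{-1}\mathrm{pr}(T^\pi>t).\tag{S.3}$$

Therefore

$$\mathrm{pr}(T\le c_{\alpha,n})\le\mathrm{pr}(T\le\theta/2)+\mathrm{pr}(c_{\alpha,n}>\theta/2)\le C\{(n\theta)^{-1}+(n\theta)^{-2}\}.$$

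This suffices, because the assertion is trivial when $n\theta<1$. $\square$

**Lemma 4.** Assume (C1), and let $P_0$ be a product law for which $K=h_2^{P_0}$ is nonzero in $L^2(P_0^2)$. If $\|P_n-P_0\|\to0$ and $n\theta(P_n)\to0$, then $\mathrm{pr}_{P_n}(\Phi^h=1)\to\alpha$.

*Proof.* Take $\lambda_j$ and $e_j$ from Lemma 1(c) at $P_0$, and put $L=\binom m2\sum_j\lambda_j(Z_j^2-1)$, with independent standard normal $Z_j$. Its distribution function is continuous because $K\ne0$. Let $T=U_n(h)$, and let $\pi,\pi'$ be independent uniform permutations. We show that

$$nT\Rightarrow L,\qquad(nT^\pi,nT^{\pi'})\Rightarrow(L,L'),\tag{S.4}$$

where $L'$ is an independent copy of $L$. We use two facts repeatedly. Under $P_0$, a permuted sample is again an independent sample from $P_0$. Replacing $P_0$ by $P_n$ changes the mean of a bounded function of at most four observations by $O(\|P_n-P_0\|)$.

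*Step 1: reduction to finite rank.* Use (S.2) centered at $Q_n$, where $Q_n=P_n$ for the original data and $Q_n=P_{n,\mathbf x}\otimes P_{n,\mathbf y}$ for the permuted data. For the permuted data, the constant and linear terms vanish. For the original data, $n\theta(P_n)\to0$ and $E\{nU_n(h_1^{P_n})\}^2\le Cn\theta(P_n)\to0$. In both cases the terms of order at least three are $o(n^{-1})$ in $L^2$, by Lemma 2 and the remark after it.

Fix $J$, and put $\bar e_j=e_j-\int e_j\,dQ_n$. The kernel

$$g_n=h_2^{Q_n}-\sum_{j\le J}\lambda_j\bar e_j\otimes\bar e_j$$

is $Q_n$-degenerate and converges uniformly to $K-\sum_{j\le J}\lambda_je_j\otimes e_j$. Its second moment at any two distinct data points, original or permuted, therefore tends to $\sum_{j>J}\lambda_j^2$, uniformly in the indices and the permutation. By Lemma 2, each of the three statistics in (S.4) equals

$$\binom m2\frac1{n-1}\sum_{j\le J}\lambda_j\Big[\Big\{\sum_i\bar e_j(\mathbf w_i)\Big\}^2-\sum_i\bar e_j^2(\mathbf w_i)\Big],\tag{S.5}$$

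evaluated on its own data, plus a remainder whose second moment has upper limit at most $C\sum_{j>J}\lambda_j^2$.

*Step 2: normal limits.* In all three cases $n^{-1}\sum_i\bar e_j^2\to1$ in probability, because its mean tends to one and its variance is $O(n^{-1})$. For the original data, the Lindeberg theorem gives $n^{-1/2}\sum_i\{\bar e_j(\mathbf w_i)\}_{j\le J}\Rightarrow N(\mathbf 0,\mathbf I_J)$.

With probability tending to one, at most $\log n$ indices satisfy $\pi(i)=i$, $\pi'(i)=i$ or $\pi(i)=\pi'(i)$. Condition on any sequence of such permutations, and put

$$\mathbf V_i=\{\bar e_j(\mathbf w_i^\pi),\bar e_j(\mathbf w_i^{\pi'})\}_{j\le J}.$$

These vectors are bounded and have a dependency graph of bounded degree. All but $\log n$ of them are centered.

Under $P_0$, the covariance of $e_j(\mathbf w_i^\pi)$ and $e_l(\mathbf w_k^{\pi'})$ is zero unless $i=k$ and $\pi(i)=\pi'(i)$. Indeed, in every other case the two points share at most their $\mathbf x$-part or their $\mathbf y$-part, and the conditional means vanish by Lemma 1(c). Under $P_n$ only $O(n)$ covariances can be nonzero, and each changes by $o(1)$ uniformly. Hence the covariance matrix of $n^{-1/2}\sum_i\mathbf V_i$ tends to $\mathbf I_{2J}$.

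A sum of $n$ uniformly bounded variables with a dependency graph of bounded degree and variance of order $n$ is asymptotically normal (Janson, 1988). By the Cramér-Wold device, $n^{-1/2}\sum_i\mathbf V_i\Rightarrow N(\mathbf 0,\mathbf I_{2J})$. Substituting into (S.5) and letting $J\to\infty$ proves (S.4). If $K$ has finite rank, take $J$ equal to that rank.

*Step 3: the critical value.* As in Hoeffding (1952), (S.4) implies that the mean of $\mathrm{pr}(nT^\pi\le t\mid\text{data})$ tends to $\mathrm{pr}(L\le t)$ and that its variance tends to zero. For small $\eta>0$, choose $t_\pm$ with $\mathrm{pr}(L\le t_\pm)=1-\alpha\pm\eta$. Then $t_-\le nc_{\alpha,n}\le t_+$ with probability tending to one. Since $nT\Rightarrow L$, every limit point of the power lies in $[\alpha-\eta,\alpha+\eta]$. Let $\eta\downarrow0$. $\square$

### S3. Proof of Theorem 1

By Lemma 3, it suffices to prove the two population bounds.

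*The multivariate BKR coefficient.* Fix $\mathbf u$ and $\mathbf v$. Let $G_1,G_2$ and $H_1,H_2$ be the laws of the two projections under $G$ and $H$. For intervals $I$ and $J$, write $D(I,J)=D_G(\mathbf u^{\rm T}\mathbf x\in I,\mathbf v^{\rm T}\mathbf y\in J)$.

The $G$-probability of this rectangle is at least $\{\epsilon H_1(I)\}\{\epsilon H_2(J)\}$. Also $0\le G_1(I)-\epsilon H_1(I)\le\delta$, and likewise for $J$. It follows that

$$D(I,J)\ge-\delta\{G_1(I)+G_2(J)\}.\tag{S.6}$$

Fix $s$, $t$ and $\eta\in(0,1)$, and put $B=(-\infty,t]$. Since $D(\mathbb R,B)=0$, we can choose $A$ to be $(-\infty,s]$ or $(s,\infty)$ so that $D(A,B)=-|\Delta_G(\mathbf u,s,\mathbf v,t)|$.

We now shrink $A$ at random. For $s'\in A$, let $A(s')\subset A$ be the closed half-line with endpoint $s'$. If $G_1(A)\le\eta$, set $A'=\varnothing$. Otherwise consider the set

$$\big\{s'\in A:\ G_1\{A\setminus A(s')\}\le\eta\big\}.$$

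It has $G_1$-measure at least $\eta$, even if $G_1$ has atoms. For $A=(s,\infty)$ it contains $(s,s^*]$, where $s^*=\inf\{z:G_1((s,z])>\eta\}$. For $A=(-\infty,s]$ it contains $[s_*,s]$, where $s_*=\sup\{z\le s:G_1([z,s])>\eta\}$. Draw $s'$ from $G_1$ conditioned on this set, and put $A'=A(s')$. Construct $B'\subset B$ independently in the same way from $G_2$.

By (S.6),

$$-2\delta\eta\le D(A\setminus A',B\setminus B')=D(A,B)-D(A',B)-D(A,B')+D(A',B').$$

The conditioned laws have densities at most $\eta^{-1}$ with respect to $G_1$ and $G_2$. Averaging and applying the Cauchy-Schwarz inequality gives

$$|\Delta_G(\mathbf u,s,\mathbf v,t)|\le2\delta\eta+\eta^{-1/2}(R_1+R_2)+\eta^{-1}R_3,$$

where

$$\begin{aligned}
R_1^2&=\sum_{\tau=\pm1}\int\Delta_G^2(\tau\mathbf u,\tau s',\mathbf v,t)\,dG_1(s'),\\
R_2^2&=\int\Delta_G^2(\mathbf u,s,\mathbf v,t')\,dG_2(t'),\\
R_3^2&=\sum_{\tau=\pm1}\iint\Delta_G^2(\tau\mathbf u,\tau s',\mathbf v,t')\,dG_1(s')\,dG_2(t').
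\end{aligned}$$

Write $R=\mathrm{mBKR}(G)$. We have $\omega^F_{\mathbf x}\le\delta^{-1}\omega^G_{\mathbf x}$ and $\omega^F_{\mathbf y}\le\delta^{-1}\omega^G_{\mathbf y}$. Each $R_i$ depends on at most one of $s$ and $t$, so at most one factor $\delta^{-1}$ is needed:

$$\|R_1\|_F^2\le2R/\delta,\qquad\|R_2\|_F^2\le R/\delta,\qquad\|R_3\|_F^2=2R.$$

Together with (2.2), these bounds give

$$\delta\kappa\le2\delta\eta+4\eta^{-1}(R/\delta)^{1/2}.$$

Taking $\eta=\kappa/4$ yields $R\ge\kappa^4\delta^3/1024$.

*The projection covariance.* Put $M=\Delta_G/\delta$. By (2.1) and (2.2), $|M|\le2$ and $\|M\|_F\ge\kappa$. The set $\{M^2\ge\kappa^2/2\}$ thus has $\omega^F_{\mathbf x}\otimes\omega^F_{\mathbf y}$-measure at least $\kappa^2/8$. By absolute continuity, all such sets have $\omega^F$-measure at least some $c>0$ that depends only on $F$. Since $\omega^G\ge\delta\omega^F$,

$$\mathrm{PC}(G)\ge\delta^3\int M^2\,d\omega^F\ge c\kappa^2\delta^3/2.\qquad\square$$

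### S4. Proof of Theorem 2

With probability $(1-\epsilon)^n\to1$, no observation is contaminated. Under a fixed dependent law with finite second moments, the statistic converges to a positive constant (Székely et al., 2007), while its permutation critical value is $O_p(n^{-1})$ (Xu and Zhu, 2022, Theorem 1). This proves the first assertion.

For the second, take $H=\iota_{\sigma\mathbf e}\otimes F_{\mathbf y}$, where $\mathbf e$ is a unit vector. Let $S$ be the set of contaminated indices, and put $N=|S|$ and $\xi_i=I(i\in S)$. The $\mathbf y_i$ form a sample from $F_{\mathbf y}$ that is independent of $S$.

Hold $S$, the $\mathbf y_i$ and the clean $\mathbf x_i$ fixed, and let $\sigma\to\infty$. Then

$$\sigma^{-1}b(\mathbf x_i,\mathbf x_j,\mathbf x_k,\mathbf x_l)\to-2(\xi_i-\xi_l)(\xi_j-\xi_k).$$

The function $b$ changes sign when $i$ and $l$, or $j$ and $k$, are interchanged. For $2\le N\le n-2$, it follows that

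$$\sigma^{-1}T\to\widetilde T(S)=\gamma_{n,N}\{2\bar d(S,S^c)-\bar d(S,S)-\bar d(S^c,S^c)\}.$$

Here $\gamma_{n,N}>0$, and $\bar d(S_1,S_2)$ is the average of $\|\mathbf y_i-\mathbf y_j\|$ over $i\in S_1$ and $j\in S_2$ with $i\ne j$. Likewise $\sigma^{-1}T^\pi\to\widetilde T\{\pi(S)\}$ for each of the finitely many permutations. Hence $\sigma^{-1}c_{\alpha,n}$ converges to the $(1-\alpha)$-quantile $\tilde c$ of $\widetilde T$ over subsets of size $N$.

We next control ties. Let $S'$ have size $N$ and differ from both $S$ and $S^c$. Some pair $(i,j)$ is separated by exactly one of $S$ and $S'$, so $\|\mathbf y_i-\mathbf y_j\|$ has a nonzero coefficient in $\widetilde T(S)-\widetilde T(S')$. This difference is continuous, and it is not identically zero, because it is not differentiable where only $\mathbf y_i$ and $\mathbf y_j$ coincide. It is real analytic on the set where all the $\mathbf y$'s are distinct, which is connected since $q>1$. Its zero set is therefore Lebesgue null.

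Almost surely, then, at most two subsets of size $N$ share a value of $\widetilde T$. Given $N$ and the $\mathbf y_i$, the set $S$ is uniform. Thus, for $2\le N\le n-2$,

$$\mathrm{pr}\{\widetilde T(S)\ge\tilde c\mid N\}\le\alpha+2\Big/\binom nN\le\alpha+\frac4{n(n-1)}.$$

The reverse Fatou lemma as $\sigma\to\infty$ completes the proof. $\square$

### S5. Proof of Theorem 3

Let $P_0=N(\mathbf 0,\mathbf I_p)\otimes F_{\mathbf y}$, and let $F^{\mathbf z,r}$ be the law of $(\mathbf z+r\mathbf x,\mathbf y)$ under $F$. Put

$$P=\delta F^{\mathbf z,r}+(1-\delta)P_0,\qquad Q=P_{\mathbf x}\otimes F_{\mathbf y},\qquad\mu_{\mathbf z,r}=D_{F^{\mathbf z,r}}.$$

Then $P=Q+\delta\mu_{\mathbf z,r}$, $\|\mu_{\mathbf z,r}\|\le2$ and $\|Q-P_0\|\le2\delta$.

Expand $\theta(P)$ about $Q$ by (S.1). The constant term vanishes by (C1), and the linear term by Lemma 1(b). Replacing $h_2^Q$ by $K=h_2^{P_0}$ costs $O(\delta^3)$, as do the terms of higher order. Since $F$ has a density, $\mu_{\mathbf z,r}\ll P_0$. Lemma 1(c) at $P_0$ therefore gives

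$$\theta(P)\le\binom m2\delta^2\Big\|\int\varphi\,d\mu_{\mathbf z,r}\Big\|_{\ell^2}^2+C\delta^3.\tag{S.7}$$

Let $(\mathbf x,\mathbf y)\sim F$, $\mathbf x'\sim F_{\mathbf x}$ and $\mathbf z\sim N(\mathbf 0,\mathbf I_p)$ be independent. Then

$$E_{\mathbf z}\Big\|\int\varphi\,d\mu_{\mathbf z,r}\Big\|_{\ell^2}\le E\|\varphi(\mathbf z+r\mathbf x,\mathbf y)-\varphi(\mathbf z+r\mathbf x',\mathbf y)\|_{\ell^2}.$$

For fixed $\mathbf x,\mathbf x',\mathbf y$, the integral over $\mathbf z$ tends to zero as $r\downarrow0$, because $\varphi(\cdot,\mathbf y)$ is bounded and translation is continuous in $L^1_{\rm loc}(\mathbb R^p;\ell^2)$. By dominated convergence, the right side tends to zero. We can therefore choose $r>0$ and $\mathbf z$ so that the squared norm in (S.7) is at most $\delta$. This gives $\theta(P)\le C\delta^3$.

Set $H_\delta=N(-\mathbf z/r,r^{-2}\mathbf I_p)\otimes F_{\mathbf y}$. The map $\mathbf x\mapsto\mathbf z+r\mathbf x$ carries $\delta F+(1-\delta)H_\delta$ to $P$. By (C2), it preserves $\theta$, the statistic and every permuted statistic. This proves the first assertion. If $n\delta^3\to0$, then $\|P-P_0\|\le2\delta\to0$ and $n\theta(P)\to0$, so Lemma 4 proves the second. $\square$

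*Verification of (C3).* Suppose that $F_{\mathbf y}$ is nondegenerate. Take $f(\mathbf x)$ and $g(\mathbf y)$ that are nonzero, centered under $P_0$ and bounded by one, and put $dP_t=(1+tfg)dP_0$. The marginals do not depend on $t$. By the injectivity property in Section S1, $\mathrm{mBKR}(P_t)=ct^2$ with $c>0$. Also $\mathrm{PC}(P_t)\ge(1-|t|)ct^2$. If $h_2^{P_0}$ vanished, (S.1) would make these quantities $O(|t|^3)$. Hence both kernels satisfy (C3). The same argument applies to HSIC through the Fourier formula below.

### S6. Proof of Theorem 4

*The supremum test.* Let $d(P,Q)$ be the supremum of $|(P-Q)(A\times B)|$, where each of $A$ and $B$ is a closed half-space or the whole space. These products form a Vapnik-Chervonenkis class. For a sample of size $n$ from any $P$, we therefore have $E\,d(\widehat P,P)\le C_{p,q}n^{-1/2}$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

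Also $\sup|\Delta_P-\Delta_Q|\le3d(P,Q)$. By (2.2), the statistic satisfies $T\ge\delta\kappa-3d(\widehat P,G)$.

Given $\pi$, color its non-fixed indices with three colors so that $i$ and $\pi(i)$ always differ in color. Within each color, the $\mathbf w_i^\pi$ are independent with law $Q=G_{\mathbf x}\otimes G_{\mathbf y}$. Since $\Delta_Q=0$ and $Ef_\pi=1$, we obtain $ET^\pi\le3(3C_{p,q}n^{-1/2}+n^{-1})$. Markov's inequality and (S.3) now give, uniformly in $H$,

$$\mathrm{pr}(T\le c_{\alpha,n})\le\mathrm{pr}(T\le\delta\kappa/2)+\mathrm{pr}(c_{\alpha,n}>\delta\kappa/2)=O\{(n^{1/2}\delta\kappa)^{-1}\}.$$

*The kernel test.* The criterion has a bounded kernel of order four. It equals $\theta(P)=\int|\psi_P|^2d\nu$, where $\psi_P$ is the Fourier transform of $D_P$ and $\nu=N(\mathbf 0,\mathbf I_{p+q})$. Thus (C1) holds.

By (2.1), $\theta(G)\ge\delta^2\kappa_1^2$, where $\kappa_1$ is the $L^2(\nu)$-distance from $\psi_F$ to the closed set of product functions. If $\kappa_1$ were zero, continuity would give

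$$\psi_F(\mathbf s,\mathbf t)\psi_F(\mathbf s_0,\mathbf t_0)=\psi_F(\mathbf s,\mathbf t_0)\psi_F(\mathbf s_0,\mathbf t)$$

everywhere. Choose $(\mathbf s_0,\mathbf t_0)$ with $\psi_F(\mathbf s_0,\mathbf t_0)\ne0$. Then $D_F$ would be a product of complex measures and, being real, a product of signed measures. This contradicts the rank assumption. Hence $\kappa_1>0$, and Lemma 3 applies.

*The lower bound.* Take $H=F_{\mathbf x}\otimes F_{\mathbf y}$. Then

$$\chi^2(G^n\,\|\,H^n)=\{1+\delta^2\chi^2(F\,\|\,H)\}^n-1\to0.$$

Thus $\|G^n-H^n\|\to0$. Since $H$ is a null law, every level-$\alpha$ test has power at most $\alpha+o(1)$ under $G$. $\square$
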